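# A short proof of the error bound for the modified discrepancy principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard and Mathé bounded the error of a weighted discrepancy principle with emergency stop for statistical inverse problems, both for linear regularization and for conjugate gradient iteration. Their proof rests on two earlier studies of deterministic noise. We give a short proof which uses neither study. Its core is an inequality which bounds the conjugate gradient residual at one step by the regularization parameter of the *next* step. This removes the usual separate analysis of the last iteration, and it handles the regular stop and the emergency stop together.

## 1. Setting and notation

Let $T\colon X\to Y$ be a non-zero bounded operator between real Hilbert spaces, and suppose that $Tx^\dagger$ is observed in Gaussian white noise of level $\sigma>0$. With $A:=T^*T$, the normal equation reads

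$$z=Ax^\dagger+\sigma\zeta, \tag{1}$$

where $\zeta$ is centered Gaussian with covariance $A$.

**Assumption 1.** The operator $A$ is of trace class.

**Assumption 2.** We have $x^\dagger=\psi(A)v$ with $\|v\|\le1$. The function $\psi\colon[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and it vanishes exactly at $0$.

Let $s_j$ be the positive eigenvalues of $A$, with orthonormal eigenvectors $e_j$. Then $\zeta=\sum_j\sqrt{s_j}\,\xi_je_j$ with independent standard normal $\xi_j$. The solution, the data and all reconstructions below lie in $\ker^\perp(A)$, so we may assume that $A$ is injective.

We fix $\lambda>0$ and put

$$\varrho(t):=\frac1{\sqrt{t+\lambda}},\qquad \theta(t):=t\varrho(t),\qquad \Theta(t):=\theta(t)\psi(t),\qquad \mathcal N:=\sum_j\frac{s_j}{s_j+\lambda}.$$

The number $\mathcal N=\mathcal N(\lambda)$ is the effective dimension. The functions $\theta$ and $\Theta$ are increasing bijections of $[0,\infty)$, and

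$$\sqrt c\,\theta(t)\le\theta(ct)\le c\,\theta(t),\qquad c\ge1. \tag{2}$$

The realized noise level is $\tilde\delta:=\sigma\|\varrho(A)\zeta\|$.

Our aim is to prove the main result of Blanchard and Mathé [2, Thm. 2], where $\theta$ and $\Theta$ are written $\Theta_{\varrho_\lambda}$ and $\Theta_{\varrho_\lambda\psi}$. The proof given there imports three ingredients from [1] and [8]: order optimality under deterministic noise, a lower bound for the selected parameter, and a point-wise error decomposition. The argument below needs only the spectral theorem and the Laplace transform of $\xi_j^2$.

Section 2 isolates two properties shared by both schemes, and Section 3 recalls the stopping rule. Section 4 states the theorem, with a slightly smaller bound than in [2], and makes explicit a restriction which is implicit there. Section 5 contains the proofs.

## 2. Regularization schemes

Both schemes produce elements $x_k=g_k(A)z$ and parameters $\alpha_k$, $k\ge0$. We write

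$$r_k(t):=1-tg_k(t),\qquad R_k:=\|\varrho(A)(z-Ax_k)\|=\|\varrho(A)r_k(A)z\|.$$

### 2.1. Linear regularization

Let $g_\alpha$ be measurable functions, and put $r_\alpha(t):=1-tg_\alpha(t)$. We assume that for $\alpha>0$ and $0<t\le\|A\|$,

$$|r_\alpha(t)|\le\gamma_1,\qquad |g_\alpha(t)|\le\frac{\gamma_*}{\alpha},\qquad |r_\alpha(t)|\,\Theta(t)\le\gamma\,\Theta(\alpha). \tag{3}$$

The last inequality says that the scheme has qualification $\Theta$. Given $\alpha_0>0$ and $0<p<1$, we let $\alpha_k:=\alpha_0p^k$ and $g_k:=g_{\alpha_k}$. For this scheme we set $\tau_0:=\gamma_1$.

### 2.2. Conjugate gradient iteration

The **cg** iterate $x_k$ minimizes the unweighted residual $\|z-Ax\|$ over $\operatorname{span}\{z,Az,\dots,A^{k-1}z\}$. The iteration starts from $x_0=0$ and ends if the residual vanishes. Thus $r_k$ is a polynomial, and we let

$$\alpha_k:=|r_k'(0)|^{-1}\quad(k\ge1),\qquad \alpha_0:=\infty.$$

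As in [2], we assume for **cg** that $\psi(t)/t^\mu$ is non-increasing for some $\mu>0$. To treat both schemes together, we set $p=\gamma_1=\gamma_*:=1$ and $\tau_0:=2$ in this case.

The key inequality is the following.

**Proposition 1.** *If the* **cg** *residual at step $k\ge0$ is non-zero, then*

$$\|z-Ax_k\|^2\le3\,\big\langle e^{-A/(2\alpha_{k+1})}z,\,z\big\rangle. \tag{4}$$

*Remark 1.* The closest earlier estimate is due to Nemirovskii [9]. In the form given by Hucker and Reiß [5, Prop. 4.6, Lem. 4.7], it reads $\|z-Ax_k\|^2\le\langle e^{-A/\alpha_k}z,z\rangle$, with the same index on both sides. Under the discrepancy principle, this controls the parameter only one step *before* the stop. The classical analysis, see [4, Chap. 3] and [3, Chap. 7], must then bound the increment $\alpha_{k+1}^{-1}-\alpha_k^{-1}$. For this it uses a second family of orthogonal polynomials and the interlacing of zeros. The recent study [6] of rational Krylov methods follows the same proof structure. Hucker and Reiß avoid the increment by interpolating between iterates, which changes the estimator.

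Our proof of (4) uses Nemirovskii's polynomial, obtained by deleting the smallest zero of $r_{k+1}$, and his orthogonality relation. The additional step is to use this polynomial as a competitor in the *preceding* minimization problem. We are not aware of an earlier statement of (4). The factor $3$ leads to the condition $\tau>2$ below. This is the condition imposed in [2], whereas the classical deterministic theory allows $\tau>1$.

### 2.3. Two common properties

**Proposition 2.** *For either scheme, every realization of the noise, and every iterate $x_k$, the following hold.*

1. *If $0<t\le\min\{\alpha_k/p,\|A\|\}$, then $|r_k(t)|\le\gamma_1$ and $|g_k(t)|\le\gamma_*/\alpha_k$.*
2. *If $R_k>0$, then*
$$R_k\le\tau_0\tilde\delta+\Gamma\,\Theta(\alpha_{k+1}/p). \tag{5}$$

*Here $\Gamma=\gamma$ for linear regularization, and $\Gamma$ depends only on $\mu$ for* **cg**.

## 3. Discrepancy principle

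Fix $\tau,\eta,\kappa>0$, and let $\delta:=(1+\kappa)\sigma\sqrt{\mathcal N}$.

**Definition 1** (modified discrepancy principle, [2, Def. 7])**.** The index $K$ is the first $k\ge0$ such that

$$R_k\le\tau\delta\quad\text{(regular stop)}\qquad\text{or}\qquad\theta(\alpha_{k+1})<\eta\delta\quad\text{(emergency stop)}.$$

This index is finite. For linear regularization we have $\alpha_k\to0$. For **cg**, minimality gives $R_k\le\lambda^{-1/2}\|(I-A/\|A\|)^kz\|\to0$.

*Remark 2.* The rule monitors $R_k$ and $\alpha_{k+1}$, which are the two quantities linked by (5). At $k=K-1$, that inequality will bound $\alpha_K$ from below. At $k=K$, it will show that the residual is small even after an emergency stop.

## 4. Error bound for the modified discrepancy principle

### 4.1. Main error bound

The rate function of [2] is

$$F_\psi(u):=\psi(\max\{a',a''\}),\qquad\text{where}\quad a'\psi(a')=\sqrt\lambda\,u,\quad \sqrt{a''}\,\psi(a'')=u. \tag{6}$$

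**Theorem 1** (cf. [2, Thm. 2])**.** *Let Assumptions 1 and 2 hold, and consider either scheme of Section 2. Let $c_1,c_2>0$, with $c_1=p$ for linear regularization. Suppose that $\tau>\tau_0$, $\eta\le c_1c_2$, and*

$$\psi\big(\Theta^{-1}(c_2\delta)\big)\le1. \tag{7}$$

*Then, for every $q\ge1$,*

$$\mathbb E\big[\|x^\dagger-x_K\|^q\big]^{1/q}\le C\left((1+\kappa)F_\psi\big(\sigma\sqrt{2\mathcal N}\big)+e^{-\kappa^2\mathcal N/(2q)}+\frac{\delta}{\theta(\alpha_0)}\right). \tag{8}$$

*The last summand is zero for* **cg**. *For linear regularization it can be omitted whenever*

$$\min\{1,c_2\}\,\delta\le\Theta(\alpha_0). \tag{9}$$

*The constant $C$ depends only on $(\tau,\eta,q,c_1,c_2)$ and on $(\gamma,\gamma_1,\gamma_*,p)$ or $\mu$, respectively.*

*Remark 3.* In [2], one has $c_2=(\tau-\gamma_1)/\gamma$ for linear regularization, while for **cg** the numbers $c_1,c_2$ are functions of $(\mu,\tau)$. With these choices, $C$ has the dependence stated there. The sum of the first two terms in (8) is at most

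$$\max\{1+\kappa,\psi(\|A\|)\}\left(F_\psi\big(\sigma\sqrt{2\mathcal N}\big)+e^{-\kappa^2\mathcal N/(4q)}\right),$$

which is the bound in [2, (30)].

### 4.2. Immediate stop for linear regularization

The last summand in (8) comes from the event $K=0$. In [2, Def. 6, Prop. 2], this event is treated for $\delta\le\Theta(\alpha_0)$. That range is contained in (9), but it is not repeated in the statement of Theorem 2 there. In that study $\alpha_0\ge\|A\|$, and $\psi$ is constant on $[\|A\|,\infty)$. This leaves two cases.

If $\psi(\|A\|)>1$, then (7) gives $\Theta^{-1}(c_2\delta)<\|A\|\le\alpha_0$. So (9) holds automatically.

If $\psi(\|A\|)\le1$, then (7) always holds, and the bound without the last summand can fail for large $\sigma$. Take $A=1$ on $\mathbb R$, $\psi(t)=\min\{t,1\}$, $x^\dagger=0$ and $r_\alpha(t)=e^{-t/\alpha}$. Then (3) holds with all constants equal to $1$. For large $\sigma$, the emergency stop forces $K=0$. The error is then $(1-e^{-1/\alpha_0})\sigma|\zeta|$, whereas $F_\psi\le1$. A restriction such as (9) is therefore necessary.

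## 5. Proofs

### 5.1. Proof of Propositions 1 and 2

We begin with **cg**. Let $\nu$ be the measure on $(0,\|A\|]$ given by $\int f\,d\nu=\langle f(A)z,z\rangle$. The polynomial $r_k$ minimizes $\int r^2d\nu$ subject to $\deg r\le k$ and $r(0)=1$. It is therefore orthogonal to every polynomial of degree at most $k$ which vanishes at $0$. Applied to $f-f(0)r_k$, this gives

$$\int r_kf\,d\nu=f(0)\int r_k^2\,d\nu,\qquad \deg f\le k. \tag{10}$$

The next lemma is classical, see [4, Chap. 2].

**Lemma 5.1.** *If $R_k>0$, then $r_{k+1}$ is unique, and there are $0<t_1<\dots<t_{k+1}$ with*

$$r_{k+1}(t)=\prod_{j=1}^{k+1}\Big(1-\frac t{t_j}\Big),\qquad \frac1{\alpha_{k+1}}=\sum_{j=1}^{k+1}\frac1{t_j}.$$

*Moreover, $\alpha_{k+1}<\alpha_k$.*

*Proof.* The measure $\nu$ has at least $k+1$ atoms, since otherwise a competitor for $r_k$ would vanish at all of them. Two minimizers at step $k+1$ agree at these atoms and at $0$, so they coincide.

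Let $f$ be the monic polynomial with a simple zero at each sign change of $r_{k+1}$ in $(0,\infty)$ and no other zeros. Suppose that $\deg f\le k$. Then $\int tf\,r_{k+1}\,d\nu=0$ by (10), and the integrand has constant sign. Hence $r_{k+1}$ vanishes at every atom. It thus has $k+1$ simple positive zeros, a contradiction. So $\deg f=k+1$, which gives the factorization.

Finally, $\Delta:=(r_k-r_{k+1})/t$ has degree exactly $k$, and (10) yields

$$0<\int t\Delta^2d\nu=\int(r_k-r_{k+1})\Delta\,d\nu=\Delta(0)\left(\int r_k^2\,d\nu-\int r_{k+1}^2\,d\nu\right).$$

The bracket is non-negative by minimality. Hence $\Delta(0)=\alpha_{k+1}^{-1}-\alpha_k^{-1}>0$. □

*Proof of Proposition 1.* Put $u:=t/t_1$ and write $r_{k+1}=(1-u)h$. Then $\deg h=k$ and $h(0)=1$, so $h$ competes with $r_k$. Also, (10) at step $k+1$ with $f=uh$ gives $\int u(1-u)h^2d\nu=0$. Therefore

$$\int r_k^2\,d\nu\le\int h^2\,d\nu=\int\Big(1+\tfrac43u(1-u)\Big)h^2\,d\nu.$$

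The factor in brackets is at most $4/3$, and it is negative for $u>3/2$.

For $u\le3/2$, each $y=t/t_j$ lies in $[0,3/2]$, where $(1-y)^2\le1-y/2\le e^{-y/2}$. Multiplying over $j\ge2$, we obtain

$$h(t)^2\le e^{u/2}e^{-t/(2\alpha_{k+1})}\le e^{3/4}e^{-t/(2\alpha_{k+1})}.$$

Since $\frac43e^{3/4}<3$, the integrand is at most $3e^{-t/(2\alpha_{k+1})}$ for all $t>0$. □

*Proof of Proposition 2.* We use the identity

$$\varrho(A)z=\sigma\varrho(A)\zeta+\Theta(A)v. \tag{11}$$

For linear regularization, both assertions follow from (3), (11) and $\alpha_k=\alpha_{k+1}/p$.

For **cg**, the first assertion is trivial at $k=0$. For $k\ge1$ and $0<t\le\alpha_k$, the factorization of $r_k$ gives $0\le1-t/\alpha_k\le r_k(t)\le1$. Hence also $0\le g_k(t)\le1/\alpha_k$.

For the second assertion, let $\alpha:=\alpha_{k+1}$. Since $\alpha<\alpha_k$, we have $|r_k|\le1$ on $(0,\alpha]$. Proposition 1 and the inequality $\varrho(\alpha)^2\le\max\{1,t/\alpha\}\varrho(t)^2$ give

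$$R_k^2\le\int_{(0,\alpha]}\varrho^2\,d\nu+\varrho(\alpha)^2\int r_k^2\,d\nu\le\int m(t/\alpha)^2\varrho(t)^2\,d\nu(t),$$

where

$$m(y):=\begin{cases}2,&y\le1,\\ \sqrt{3y}\,e^{-y/4},&y>1.\end{cases}$$

Thus $R_k\le\|m(A/\alpha)\varrho(A)z\|$. We have $m\le2$ because $3ye^{-y/2}\le6/e$. By (2) and the assumption on $\psi$, we also have $\Theta(y\alpha)\le\max\{1,y\}^{\mu+1}\Theta(\alpha)$. Now (11) yields (5), with

$$\Gamma:=\sup_{y>0}\,m(y)\max\{1,y\}^{\mu+1}<\infty. \qquad\square$$

### 5.2. Proof of Theorem 1

#### 5.2.1. Point-wise error decomposition

We use the standard splitting of the spectrum, cf. [3, Lem. 7.11].

**Lemma 5.2.** *For every finite $a$ with $0<a\le\alpha_k/p$,*

$$\|x^\dagger-x_k\|\le\gamma_1\psi(a)+\frac{R_k+(1+\gamma_*/p)\,\tilde\delta}{\theta(a)}.$$

*Proof.* Let $P$ be the spectral projection of $A$ for $(0,a]$. We have $x^\dagger-x_k=r_k(A)\psi(A)v-\sigma g_k(A)\zeta$. The first assertion of Proposition 2 gives

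$$\|P(x^\dagger-x_k)\|\le\gamma_1\psi(a)+\frac{\gamma_*\tilde\delta}{\alpha_k\varrho(a)}\le\gamma_1\psi(a)+\frac{\gamma_*\tilde\delta}{p\,\theta(a)}.$$

On the complement, (1) gives

$$\theta(a)\|(I-P)(x^\dagger-x_k)\|\le\|\varrho(A)A(x^\dagger-x_k)\|\le R_k+\tilde\delta. \qquad\square$$

#### 5.2.2. Auxiliary results on the rate and the noise

Let

$$\Phi:=(1+\kappa)F_\psi\big(\sigma\sqrt{2\mathcal N}\big),\qquad S:=\max\{1,\tilde\delta/\delta\}.$$

**Lemma 5.3.** *For all $a>0$ we have $\min\{\psi(a),\delta/\theta(a)\}\le\Phi$.*

*Proof.* Take $u=\sigma\sqrt{2\mathcal N}$ in (6), and let $\bar a:=\max\{a',a''\}$. Then

$$\frac1{\Theta(\bar a)^2}=\frac1{\bar a\,\psi(\bar a)^2}+\frac{\lambda}{\bar a^2\psi(\bar a)^2}\le\frac2{u^2},$$

that is, $\delta\le(1+\kappa)\Theta(\bar a)=\Phi\,\theta(\bar a)$. So $\delta/\theta(a)\le\Phi$ for $a\ge\bar a$, while $\psi(a)\le\Phi$ for $a\le\bar a$. □

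**Lemma 5.4.** *We have $\mathbb E\big[S^q\mathbf 1_{\{S>1\}}\big]\le C(q)\,e^{-\kappa^2\mathcal N/2}$.*

*Proof.* This is the usual Chernoff argument, cf. [7, Lem. 1]. Let $n:=\max\{1,\mathcal N\}$ and $U:=\|\varrho(A)\zeta\|/\sqrt{\mathcal N}$. Then

$$nU^2=\sum_jw_j\xi_j^2,\qquad w_j:=\frac n{\mathcal N}\,\frac{s_j}{s_j+\lambda}\in[0,1],\qquad\sum_jw_j=n.$$

For $0\le\beta<1$, Bernoulli's inequality $(1-\beta)^{w_j}\le1-\beta w_j$ gives

$$\mathbb E\big[e^{\beta nU^2/2}\big]=\prod_j(1-\beta w_j)^{-1/2}\le(1-\beta)^{-n/2}.$$

For $y\ge1$, apply Markov's inequality with $\beta=1-y^{-2}$. Since $y\le e^{y-1}$, we obtain

$$\mathbb P[U>y]\le y^ne^{-n(y^2-1)/2}\le e^{-n(y-1)^2/2}.$$

If $u\ge0$ and $S>1+u$, then $U>1+\kappa+u$. Hence $\mathbb P[S>1+u]\le e^{-\kappa^2\mathcal N/2}e^{-u^2/2}$. It remains to insert this into

$$\mathbb E\big[S^q\mathbf 1_{\{S>1\}}\big]=\mathbb P[S>1]+\int_0^\infty q(1+u)^{q-1}\,\mathbb P[S>1+u]\,du. \qquad\square$$

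#### 5.2.3. Proof of the main error bound

The letter $C$ denotes constants with the dependence stated in Theorem 1. Define two deterministic levels $a_*$ and $b$ by

$$\Theta(a_*)=\frac{\tau-\tau_0}{\Gamma}\,\delta,\qquad\theta(pb)=\eta\delta.$$

The emergency condition at step $k$ then reads $\alpha_{k+1}/p<b$.

*Step 1: the two levels.* We claim that

$$\psi(a_*)+\frac\delta{\theta(a_*)}\le C\Phi,\qquad \eta\delta\le\theta(b)\le\frac{\eta\delta}p,\qquad\psi(b)\le C. \tag{12}$$

The two summands on the left have ratio $(\tau-\tau_0)/\Gamma$, so the first bound follows from Lemma 5.3. The second follows from (2).

For the third, let $b_0:=\Theta^{-1}(c_2\delta)$. By (7), $\psi(b_0)\le1$, and hence $\theta(b_0)\ge c_2\delta$. Since $\eta\le c_1c_2$, we get $\theta(b)\le(c_1/p)\theta(b_0)$. By (2), this implies $b\le Mb_0$ with $M:=\max\{1,c_1/p\}^2$. For linear regularization $M=1$, so $\psi(b)\le1$. For **cg** we get $\psi(b)\le M^\mu$.

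*Step 2: the residual at the stop.* Either $R_K\le\tau\delta$, or else $R_K>0$ and $\alpha_{K+1}/p<b$. In the latter case, (5) gives $R_K\le\tau_0\tilde\delta+\Gamma\theta(b)\psi(b)$. By (12), in both cases

$$R_K\le CS\delta. \tag{13}$$

*Step 3: the parameter at the stop.* Put $a:=a_*$ if $S=1$, and $a:=b$ if $S>1$. We claim that $a\le\alpha_K/p$ whenever $K\ge1$. Indeed, there was no emergency stop at $K-1$, so $b\le\alpha_K/p$. There was no regular stop either. So if $S=1$, then (5) gives

$$\tau\delta<R_{K-1}\le\tau_0\delta+\Gamma\,\Theta(\alpha_K/p),$$

that is, $a_*<\alpha_K/p$.

*Step 4: conclusion.* Apply Lemma 5.2 at the level $\min\{a,\alpha_K/p\}$. By Step 3, this level equals $a$ or $\alpha_0/p$. With (13) and then (12), we obtain for every realization of the noise

$$\begin{aligned}
\|x^\dagger-x_K\|&\le\gamma_1\psi(a)+CS\left(\frac\delta{\theta(a)}+\frac\delta{\theta(\alpha_0)}\right)\\
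&\le C\left(\Phi+S\,\mathbf 1_{\{S>1\}}+S\,\frac\delta{\theta(\alpha_0)}\right).
\end{aligned}$$

Now take $L^q$ norms. Lemma 5.4 bounds the middle term and also gives $\mathbb E[S^q]\le1+C(q)$. This proves (8).

For **cg** we have $\theta(\alpha_0)=\infty$, so the last summand vanishes. For linear regularization, (9) gives $\delta/\theta(\alpha_0)\le C\psi(\alpha_0)$. Lemma 5.3 then shows that $\delta/\theta(\alpha_0)\le C\Phi$, so this summand can be omitted. □
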